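\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\LL}{\mathcal L}
\newcommand{\E}{\mathcal E}
\newcommand{\dd}{\mathrm d}

\title{How Many Samples of an Infinitely Deep Bayesian\\ Neural Network Must Fail at the Same Input?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Without extra hidden dimensions, a single weight sample of an infinitely deep Bayesian neural network cannot approximate every continuous function uniformly. Bayesian predictions use several samples, so we ask how many of $N$ independent samples must be inaccurate at one and the same input. We consider inputs in $[0,1]^{d_x}$, outputs in $\R^{d_y}$, affine input and output layers, and continuous targets. If the hidden dimension satisfies $d_h\ge\max(d_x,d_y,2)$, then for every $N$ and every accuracy some partially stochastic network keeps this number at most two, with high probability. Our main result is that two cannot be improved. For every $n\ge2$ we construct a continuous map from the $n$-cube to $\R^n$ such that any two networks of hidden dimension $n$ have error at least $1/2$ at a common input. When $d_y=d_h\ge\max(d_x,2)$, the worst-case number is exactly $2$ for $d_h=d_x$, exactly $1$ for $d_x<d_h\le2d_x$, and $0$ for $d_h>2d_x$. A majority that is accurate at every input then takes exactly five, three or one samples. For scalar outputs and $d_h=d_x\ge2$, the number is $1$.
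\end{abstract}

\section{Introduction}

A Neural ODE \citep{chen} moves its hidden state by a homeomorphism, and this limits the functions it can approximate \citep{dupont}. Infinitely deep Bayesian neural networks \citep{xu} let the weights follow a stochastic differential equation, but each weight sample still defines a homeomorphism. \citet{calvo} introduced the partially stochastic version of this model (PSDE-BNN) and proved two results on its expressivity. If the hidden dimension $d_h$ equals the input dimension $d_x$, there is a target that a sample misses somewhere, with probability one. With enough augmentation the model is a Universal Conditional Distribution Approximator (UCDA) in the sense of \citet{sharma}. Their construction takes $d_h=d_x+m+d_y$, where $d_y$ is the output dimension and $m\ge d_y$ is the dimension of the noise.

The theory of a single deterministic network is by now more precise. For uniform approximation, dimension $\min\{d_x+d_y,\max(2d_x+1,d_y)\}$ is sufficient \citep{hwang,zhou}. For injective architectures, dimension $d_y$ is insufficient when $d_x<d_y\le2d_x$ \citep{kim}, and linked classes cannot be separated without augmentation \citep{ren}; see also \citet{kuehn}. For $L^p$ approximation, dimension $\max(d_x,d_y,2)$ is already enough \citep{li,cai,zhou}.

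These results describe the inputs on which \emph{one} network is inaccurate. A Bayesian prediction is formed from several samples, and a sample that errs at some input does little harm if the others are right there. What matters is how the inaccurate sets of different samples overlap. The negative theorem of \citet{calvo} says that each set is nonempty, and $L^p$ estimates say that each can be small. Neither says whether the sets can be disjoint, or whether their overlap stays bounded as the number of samples grows.

We study the least overlap that can be guaranteed, which we call the \emph{defect}. Throughout, inputs lie in a cube, targets are continuous, and the input and output layers are affine. Our contributions are the following.

\begin{itemize}
\item For $d_x=d_y=d_h\ge2$, we construct a target on which \emph{any two} networks fail at a common input (Theorem~\ref{thm:lower}). This strengthens the negative theorem of \citet{calvo} from one sample to every pair, whatever the weights or the posterior. Vector outputs are needed for this.

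\item For $d_h\ge\max(d_x,d_y,2)$, we prove that their positive theorem holds for all but two of $N$ independent samples at each input, for every $N$ (Theorem~\ref{thm:upper}). One augmented dimension, or a scalar output, lowers two to one. Below this hidden dimension no bound independent of $N$ exists.

\item We determine the defect exactly whenever $d_y=d_h$, and for non-augmented networks with scalar output (Theorem~\ref{thm:exact}, Table~\ref{tab}).
\end{itemize}

Several of our tools are borrowed. The upper bound uses the shifted grids of \citet{kolmogorov} and \citet{ostrand}, together with general position. \citet{lu} used medians of shifted networks to remove a small bad region for wide ReLU networks. The lower bound uses the Lusternik--Schnirelmann cup product argument and two obstructions known for one network, crossing \citep{kim} and linking \citep{ren}. The new step is a chain in which an obstruction for one network forces the other to be accurate on a cycle, which triggers the next obstruction. Related covering invariants are the imbedding numbers of manifolds \citep{berstein} and the injective category of a map \citep{zapata}; they do not involve approximation. We know of no earlier lower bound of this kind for a pair of networks.

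\begin{table}[t]
\centering
\begin{tabular}{lccc}
\toprule
Hidden dimension & Output dimension & Defect & Samples for an accurate majority\\
\midrule
$d_h=d_x\ge2$ & $d_y=d_h$ & $2$ & $5$\\
$d_h=d_x\ge2$ & $d_y=1$ & $1$ & $3$\\
$d_x<d_h\le2d_x$ & $d_y=d_h$ & $1$ & $3$\\
$d_h>2d_x$ & $d_y\le d_h$ & $0$ & $1$\\
\bottomrule
\end{tabular}
\caption{Exact worst-case values. The first row and the upper bounds in the next two rows are new. The remaining bounds concern a single network and follow known arguments.}
\label{tab}
\end{table}

\section{Background and Preliminaries}

We write $\X=[0,1]^{d_x}$. Norms are Euclidean, and $e_1,e_2,\dots$ are the standard basis vectors.

\paragraph{Infinitely Deep Bayesian Neural Networks}
The weights $w_t\in\R^{d_w}$ and the hidden state $h_t\in\R^{d_h}$ solve
\begin{equation}\label{eq:model}
\dd w_t=f_q(t,w_t;\theta)\,\dd t+g_p(t,w_t)\,\dd B_t,\qquad
\dd h_t=f_h(t,h_t;w_t)\,\dd t,\qquad h_0=a(x),
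\end{equation}
for $t\in[0,1]$. In a PSDE-BNN the diffusion $g_p$ vanishes outside a window $(t_1,t_2)$, or outside a block of coordinates. An outcome $\omega$ fixes the weight path, and hence a function $\hat y_\omega(x)=\LL(h_1)$, which we call a \emph{sample}.

We call the model \emph{admissible} if $a$ and $\LL$ are affine and, almost surely, $f_h(t,h;w_t)$ is piecewise continuous in $t$ and Lipschitz in $h$, uniformly in $t$. The map $h_0\mapsto h_1$ is then a homeomorphism of $\R^{d_h}$. The definition allows full stochasticity, vertical and horizontal cuts, and a reset of the weights at $t_2$. Some restriction on $a$ is necessary, since $a$ could otherwise compute the target itself.

\paragraph{Conditional Distribution Approximation}
A \emph{generator} for $Y|X$ is a map $\tilde f:\R^m\times\X\to\R^{d_y}$ such that $\tilde f(\eta,x)$ has the law of $Y|X=x$ when $\eta\sim\mathcal N(0,I_m)$. For a continuous generator and $\varepsilon>0$, \citet{calvo} construct an augmented model and a standard Gaussian vector $\eta(\omega)$ such that
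\begin{equation}\label{eq:ucda}
\mathbb P\Big(\max_{x\in\X}\|\hat y_\omega(x)-\tilde f(\eta(\omega),x)\|\le\varepsilon\Big)\ge1-\varepsilon .
\end{equation}
A deterministic target is a generator that ignores $\eta$.

\paragraph{Limits of Injective Maps}
Let $\E(n,d)$ be the uniform closure of the set of continuous injective maps $[0,1]^n\to\R^d$. If $d_x\le d_h=d_y$, almost every sample of an admissible model lies in $\E(d_x,d_h)$, because arbitrarily small perturbations make $a$ and $\LL$ injective.

\section{Method}

\subsection{Counting Simultaneous Failures}

Draw independent outcomes $\omega_1,\dots,\omega_N$. The largest number of samples that fail at one input is
\[
D_{N,\varepsilon}=\max_{x\in\X}\ \#\big\{i\le N:\ \|\hat y_{\omega_i}(x)-\tilde f(\eta(\omega_i),x)\|>\varepsilon\big\}.
\]
The input is chosen after the samples have been drawn.

\begin{definition}
The \emph{defect} $\nu(d_x,d_y,d_h)$ is the least integer $\nu\ge0$ with the following property. For every continuous generator, every $N$ and every $\varepsilon>0$, there are an admissible model and a standard Gaussian vector $\eta(\omega)$ with $\mathbb P(D_{N,\varepsilon}\le\nu)\ge1-\varepsilon$. If there is no such integer, the defect is $\infty$.
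\end{definition}

By a union bound, the defect is zero exactly when \eqref{eq:ucda} can always be achieved.

\subsection{Shifted Staircases}\label{sec:stairs}

Write $n=d_x$ and $d=d_h$, and assume $d\ge\max(n,2)$. Fix integers $Q,M\ge1$ and the grid $\mathbb G=Q^{-1}\mathbb Z$. For $j=1,\dots,M$, define the pairwise disjoint sets
\[
I_j=\bigcup_{l\in\mathbb Z}\Big(\frac{l+(j-1)/M}{Q},\ \frac{l+j/M}{Q}\Big).
\]
Let $s_j(u)$ be $M$ times the length of $I_j\cap[0,u]$, for $u\in[0,1]$. This staircase is Lipschitz and nondecreasing, and it fixes the grid points. Hence $|s_j(u)-u|\le1/Q$. Moreover $s_j(u)\in\mathbb G$ whenever $u\notin I_j$. Let $S_j:\X\to\X$ apply $s_j$ to each coordinate.

Write $d=2k+2+e$ with $k\ge0$ and $e\in\{0,1\}$, and set
\begin{equation}\label{eq:KB}
\begin{aligned}
K&=\{y\in\X:\text{ at most $k$ of }y_1,\dots,y_{n-e}\text{ lie outside }\mathbb G\},\\
Z_j&=\{x\in\X:\text{ at least $k+1$ of }x_1,\dots,x_{n-e}\text{ lie in }I_j\}.
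\end{aligned}
\end{equation}
Then $S_j(\X\setminus Z_j)\subset K$. Each coordinate of $x$ lies in at most one $I_j$, so $x$ lies in at most
\begin{equation}\label{eq:count}
\Big\lfloor\frac{n-e}{k+1}\Big\rfloor=\Big\lfloor\frac{2(n-e)}{d-e}\Big\rfloor
\end{equation}
of the sets $Z_j$. This number is $2$ if $d=n$, at most $1$ if $d>n$, and $0$ if $d>2n$. It does not depend on $M$.

When $d=n$ and $d_y=1$, we use instead
\begin{equation}\label{eq:slabs}
K=\{y\in\X:y_1\in\mathbb G\},\qquad Z_j=\{x\in\X:x_1\in I_j\}.
\end{equation}
Again $S_j(\X\setminus Z_j)\subset K$, and now the $Z_j$ are pairwise disjoint.

The network we build picks $j$ at random, applies an approximation of $S_j$, and then moves $K$ close to the target values. It can only fail on $Z_j$.

\section{Expressivity Guarantees}

\subsection{Two Non-Augmented Samples Can Be Forced to Fail Together}

\begin{theorem}\label{thm:lower}
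For every $n\ge2$ there is a continuous map $z:[0,1]^n\to\R^n$ with $\|z\|\le5$ such that, for all $g_1,g_2\in\E(n,n)$,
\[
\max_{x\in[0,1]^n}\ \min\big(\|g_1(x)-z(x)\|,\ \|g_2(x)-z(x)\|\big)\ \ge\ \tfrac12 .
\]
In particular, for this target, every admissible model with $d_x=d_y=d_h=n$ satisfies
\[
\mathbb P(D_{N,\varepsilon}\ge2)=1\qquad\text{for all $N\ge2$ and $\varepsilon<1/2$.}
\]
\end{theorem}

Appendix~\ref{app:lower} contains the proof. The idea can be seen in the plane. Take two annuli, each with a disc in its hole, and suppose that every input is handled accurately by at least one of two injective maps.

On each disc the target is radial, so neither map is accurate on the whole disc. Both are therefore accurate somewhere on it. A line separates the target values on the disc from those on the surrounding annulus, so neither map can be accurate along a loop around that annulus. The inaccurate set of each map must then cross the annulus, and the other map is accurate along this crossing. Finally, the target sends crossings of one annulus onto a horizontal segment and crossings of the other onto a vertical segment with the same midpoint. No injective map can follow both.

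In dimension $n$ we use $n$ linked pairs. Each round of the argument raises by one the dimension of a cycle on which both maps are accurate.

\subsection{No More Than Two Samples Need to Fail Together}

\begin{theorem}\label{thm:upper}
Let $d_h\ge\max(d_x,d_y,2)$, and put
\[
\bar\nu=\begin{cases}
2&\text{if $d_h=d_x$ and $d_y\ge2$},\\
1&\text{if $d_h=d_x$ and $d_y=1$, or if $d_x<d_h\le2d_x$},\\
0&\text{if $d_h>2d_x$}.
\end{cases}
\]
For every continuous generator, every $N$ and every $\varepsilon>0$, there are an admissible PSDE-BNN and a standard Gaussian vector $\eta(\omega)$ such that
\[
\mathbb P(D_{N,\varepsilon}\le\bar\nu)\ge1-\varepsilon .
\]
Here $a$ pads the input with zeros and $\LL$ keeps the first $d_y$ coordinates. The field $f_h$ vanishes for $t<2/3$ and is afterwards a one-hidden-layer network, with any prescribed Lipschitz non-polynomial activation. The number of weights may depend on the generator, $N$ and $\varepsilon$.
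\end{theorem}

Appendix~\ref{app:upper} contains the proof. As in \citet{calvo}, we split time into three regions. The first generates Gaussian noise, the second writes the weights of $f_h$, and the third moves the hidden state. In our construction the noise enters through the biases of $f_h$, so it occupies no hidden coordinates. It encodes both $\eta$ and the index $j$ of Section~\ref{sec:stairs}. For large $M$ the $N$ indices are distinct with high probability, and \eqref{eq:count} bounds the overlap.

\subsection{The Exact Defect}

\begin{theorem}\label{thm:exact}
The defect is finite if and only if $d_h\ge\max(d_x,d_y,2)$, and it is then at most $\bar\nu$. In this range it equals $\bar\nu$ if $d_y=d_h$, if $d_h>2d_x$, or if $d_h=d_x$ and $d_y=1$. If $1<d_y<d_x=d_h$, it is $1$ or $2$.
\end{theorem}

The proof, in Appendix~\ref{app:exact}, also shows that each finite lower bound holds with probability one, for one deterministic target and all $\varepsilon<1/2$.

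\begin{corollary}
In each case of Table~\ref{tab}, $2\nu+1$ is the least $N$ with the following property. For every continuous deterministic target and every $\varepsilon>0$, some admissible model has, with probability at least $1-\varepsilon$, a strict majority of its $N$ samples within $\varepsilon$ of the target at every input.
\end{corollary}

\begin{proof}
With $N=2\nu+1$, at least $\nu+1$ samples are accurate at each input, by Theorem~\ref{thm:upper}. If $N\le2\nu$, the lower bounds give an input at which at least $\min(N,\nu)\ge N/2$ samples fail.
\end{proof}

On the event in the corollary, the coordinatewise median of the samples is uniformly within $\varepsilon$ of the target in each coordinate. Thus the median of five samples is a uniform universal approximator at hidden dimension $\max(d_x,d_y,2)$. The lower bound concerns the number of accurate samples. It does not exclude aggregation rules in which errors cancel.

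\section{Conclusion and Future Work}

The topological obstruction for infinitely deep Bayesian networks survives sampling in a bounded form. For $d_x=d_y=d_h\ge2$ and a worst-case target, two samples must fail at a common input, and no third needs to. One extra hidden dimension removes the common failure.

Two ranges are not settled here. For $1<d_y<d_x=d_h$, we do not know whether the defect is $1$ or $2$, because our crossing argument uses every output coordinate. For $d_x<d_h\le2d_x$ and $d_y<d_h$, the choice between $0$ and $1$ is the minimal width problem for a single network, which we do not address. Our theorems concern expressivity, and they do not say whether variational training finds posteriors with small overlap.

\section*{Impact Statement}

This work is theoretical. It shows that an architecture alone can force posterior samples to fail at the same input, which is relevant when several samples are used as a safeguard.

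\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We use singular cohomology with coefficients in $\mathbb Z/2$, and three standard facts \citep{hatcher}.
\begin{itemize}
\item The cross product of two nonzero classes is nonzero. This includes classes relative to open subspaces (K\"unneth).
\item An odd map from a sphere to itself has odd degree (Borsuk).
\item A continuous injection from an open subset of $\R^n$ to $\R^n$ is open (invariance of domain).
\end{itemize}

Let $\mathbb D^r$ be the closed ball of radius $2$ about the origin in $\R^r$. A \emph{tube of rank $r$}, for $1\le r\le n$, is a compact set $W\subset(0,1)^n$ together with an identification $W\cong P\times\mathbb D^r$. For $r<n$, the \emph{core} $P$ is a sphere of dimension $n-r$. For $r=n$, the core is a point and $W$ is a round ball about it. Let $\pi:W\to\mathbb D^r$ be the projection, and let $W^+=\{\|\pi\|>1\}$, which is open in $W$. Define
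\[
\alpha\in H^{n-r}(W),\qquad \beta\in H^r(W,W^+)
\]
as the pullbacks of the generators of $H^{n-r}(P)$ and $H^r(\mathbb D^r,\{\|v\|>1\})$. By K\"unneth, $\alpha\smile\beta\ne0$.

Let $G$ be open in $\X=[0,1]^n$. We say that $G$ \emph{winds in} $W$ if $\alpha$ restricts to a nonzero class on $G\cap W$. We say that $G$ \emph{spans} $W$ if $\beta$ restricts to a nonzero class on $(G\cap W,G\cap W^+)$. If $W$ is a ball, $G$ winds in $W$ exactly when it meets $W$.

\begin{lemma}[Alternative]\label{lem:alt}
If the open sets $G,G'$ cover $\X$, then $G$ winds in $W$ or $G'$ spans $W$.
\end{lemma}

\begin{proof}
Suppose neither holds. Then $\alpha$ lifts to a class $\bar\alpha\in H^{n-r}(W,G\cap W)$. Put $O=(G'\cap W)\cup W^+$. Excision gives $H^r(O,W^+)\cong H^r(G'\cap W,G'\cap W^+)$, so $\beta$ vanishes on $(O,W^+)$. By the exact sequence of the triple, $\beta$ lifts to $\bar\beta\in H^r(W,O)$. The sets $G\cap W$ and $O$ are open in $W$ and cover it, so $\bar\alpha\smile\bar\beta\in H^n(W,W)=0$. This class maps to $\alpha\smile\beta\ne0$, a contradiction.
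\end{proof}

In the next three lemmas, $g,z:\X\to\R^d$ are continuous, $g$ is injective, and
\[
G=\{x\in\X:\|g(x)-z(x)\|<1/2\}.
\]

\begin{lemma}[Crossing]\label{lem:cross}
Let $W,W'$ be disjoint tubes whose ranks add up to $d$. Suppose that, for some $c\in\R^d$, we have $z=c+(\pi,0)$ on $W$ and $z=c+(0,\pi')$ on $W'$. Then $G$ does not span both tubes.
\end{lemma}

\begin{proof}
Let $F(x,x')=z(x)-z(x')=(\pi(x),-\pi'(x'))$ on $W\times W'$. On the subspace $A=(W^+\times W')\cup(W\times W'^+)$ we have $\|F\|>1$. So $F$ is a map of pairs $(W\times W',A)\to(\R^d,\R^d\setminus0)$, and it pulls the generator of $H^d$ back to $\beta\times\beta'$.

Restrict to $(G\cap W)\times(G\cap W')$. There the map $F'(x,x')=g(x)-g(x')$ satisfies $\|F'-F\|<1$, so the straight-line homotopy from $F$ to $F'$ is a homotopy of pairs. Since $g$ is injective, $F'$ never vanishes and induces the zero map on relative cohomology. Hence the restriction of $\beta\times\beta'$ is zero. By K\"unneth, so is the restriction of one of its factors.
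\end{proof}

Call two disjoint tubes \emph{linked} if their cores $P,P'$ have dimensions adding up to $n-1$, and the map $(x,x')\mapsto(x-x')/\|x-x'\|$ from $P\times P'$ to $S^{n-1}$ has odd degree.

\begin{lemma}[Linking]\label{lem:link}
Let $d=n\ge2$, and let $U,V$ be linked tubes. Suppose that $\langle z,e_1\rangle\ge1$ on one of them and $\langle z,e_1\rangle\le-1$ on the other. Then $G$ does not wind in both.
\end{lemma}

\begin{proof}
Let $C$ be the space of pairs of distinct points in $(0,1)^n$, and let $x_0$ be the centre of the cube. The map $u\mapsto(x_0+u/4,\,x_0-u/4)$ is a homotopy equivalence $S^{n-1}\to C$. Define
\[
\Gamma_g:C\to S^{n-1},\qquad\Gamma_g(x,x')=\frac{g(x)-g(x')}{\|g(x)-g(x')\|}.
\]
The composite of these two maps is odd. By Borsuk's theorem, $\Gamma_g$ pulls the generator of $H^{n-1}(S^{n-1})$ back to the unique nonzero class $\chi\in H^{n-1}(C)$. The same holds when $g$ is replaced by the identity.

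Since the tubes are linked, $\chi$ is nonzero on $U\times V$. It therefore equals the generator $\alpha\times\alpha'$ there. On $(G\cap U)\times(G\cap V)$, the first coordinate of $g(x)-g(x')$ has a constant sign. So $\Gamma_g$ takes values in an open hemisphere, and $\alpha\times\alpha'$ restricts to zero. By K\"unneth, so does one of its factors.
\end{proof}

\begin{lemma}[Radial targets]\label{lem:radial}
Let $d=n$, and let $W$ be a ball on which $\langle z,e_1\rangle=c+\|\pi\|$ for a constant $c$. Then $|\langle g-z,e_1\rangle|\ge1/2$ at some point of $W$.
\end{lemma}

\begin{proof}
Otherwise $\langle g,e_1\rangle$ is below $c+1/2$ at the centre and above $c+3/2$ on the boundary. Its minimum over $W$ is then attained in the interior, which contradicts invariance of domain.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\textbf{Step 1: the tubes.} For $j=0,\dots,n-1$, write $\R^n=\R^j\times\R\times\R^{n-1-j}$ and put
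\[
P_j=\{(u,s,0):\|u\|^2+s^2=1\},\qquad P_j'=\{(0,1+s',v):s'^2+\|v\|^2=1\}.
\]
The difference of a point of $P_j$ and a point of $P'_j$ is $(u,\,s-1-s',\,-v)$. It never vanishes. It is a positive multiple of $e_{j+1}$ only for $s=1$ and $s'=-1$, and the normalised difference is a local diffeomorphism at that point.

Replace the two-point set $P_0$ by $\{e_1\}$, and the two-point set $P'_{n-1}$ by $\{0\}$. This keeps the point just found, so the degree is odd for every $j$. Thicken $P_j$ and $P_j'$ to disjoint tubular neighbourhoods. Place scaled and translated copies of the $n$ pairs disjointly in $(0,1)^n$. We obtain $2n$ disjoint tubes, where $U_j$ has rank $n-j$, $V_j$ has rank $j+1$, and $U_j,V_j$ are linked. The tubes $U_0$ and $V_{n-1}$ are balls.

\textbf{Step 2: the target.} Put $c_j=3(-1)^je_1$. With $\pi$ the projection of the tube in question, define
\[
z=\begin{cases}
c_0+\|\pi\|e_1&\text{on }U_0,\\
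c_{j+1}+(\pi,0)&\text{on }V_j,\quad 0\le j\le n-2,\\
c_{j+1}+(0,\pi)&\text{on }U_{j+1},\quad 0\le j\le n-2,\\
c_n+\|\pi\|e_1&\text{on }V_{n-1}.
\end{cases}
\]
Extend $z$ continuously to the cube by Tietze's theorem, and project onto the ball of radius $5$. The projection does not change $z$ on the tubes.

The quantity $(-1)^j\langle z,e_1\rangle$ is at least $1$ on $U_j$ and at most $-1$ on $V_j$. So Lemma~\ref{lem:link} applies to each pair $U_j,V_j$. The ranks of $V_j$ and $U_{j+1}$ add up to $n$, so Lemma~\ref{lem:cross} applies to each of these pairs.

\textbf{Step 3: the chain.} The left side of the claimed inequality is continuous in $(g_1,g_2)$ for the uniform norm. We may therefore assume that both maps are injective. Suppose that the inequality fails. Then the open sets $G_i=\{\|g_i-z\|<1/2\}$, $i=1,2$, cover $\X$.

By Lemma~\ref{lem:radial}, neither set contains $U_0$, and neither contains $V_{n-1}$. Since they cover $\X$, both sets meet both balls. That is, both wind in $U_0$ and in $V_{n-1}$. For $0\le j\le n-2$,
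\begin{align*}
\text{both wind in }U_j
&\ \Longrightarrow\ \text{neither winds in }V_j&&\text{(Lemma \ref{lem:link})}\\
&\ \Longrightarrow\ \text{both span }V_j&&\text{(Lemma \ref{lem:alt})}\\
&\ \Longrightarrow\ \text{neither spans }U_{j+1}&&\text{(Lemma \ref{lem:cross})}\\
&\ \Longrightarrow\ \text{both wind in }U_{j+1}&&\text{(Lemma \ref{lem:alt}).}
\end{align*}
By induction, both sets wind in $U_{n-1}$. They also wind in $V_{n-1}$, contradicting Lemma~\ref{lem:link}.

The statement about admissible models follows by taking $g_i=\hat y_{\omega_i}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

Write $n=d_x$ and $d=d_h$. Let $\iota:\R^n\to\R^d$ pad with zeros, and let $\LL$ keep the first $d_y$ coordinates. A \emph{flow map} is the time-one map of a continuous field $V:[0,1]\times\R^d\to\R^d$ that is Lipschitz in the second variable, uniformly in the first. Flow maps are Lipschitz. They are closed under composition: reparametrise time so that the fields vanish at both endpoints, and concatenate.

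We use three published results.
\begin{itemize}
\item A real Lipschitz function on a subset of Euclidean space has a Lipschitz extension to the whole space \citep{mcshane}.
\item One-hidden-layer networks with a continuous non-polynomial activation are dense in the continuous functions on any compact set \citep{leshno}.
\item For a nonempty semialgebraic set $S$, we have $\dim\overline S=\dim S$ and $\dim(\overline S\setminus S)<\dim S$. Projections do not increase dimension. A semialgebraic family of sets of dimension at most $p$, over a base of dimension at most $q$, has total dimension at most $p+q$ \citep[Sections 2.8 and 9.3]{bcr}.
\end{itemize}

\begin{lemma}[Extension]\label{lem:ext}
Let $A\subset\R^n$ be compact. Suppose that $H:[0,1]\times A\to\R^d$ and $\partial_tH$ are Lipschitz, and that for some $c>0$
\[
\|H_t(y)-H_t(y')\|\ge c\|y-y'\|\qquad\text{for all }t\in[0,1],\ y,y'\in A.
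\]
Then some flow map $\Phi$ satisfies $\Phi\circ H_0=H_1$ on $A$.
\end{lemma}

\begin{proof}
We have $c\|y-y'\|\le\|H_t(y)-H_{t'}(y')\|+\operatorname{Lip}(H)|t-t'|$. So $(t,y)\mapsto(t,H_t(y))$ is injective and has a Lipschitz inverse. The formula $V(t,H_t(y))=\partial_tH_t(y)$ therefore defines a Lipschitz function on its image. Extend each coordinate of $V$. By uniqueness of solutions, the curves $t\mapsto H_t(y)$ are trajectories of $V$.
\end{proof}

\begin{lemma}[Moving the skeleton]\label{lem:skeleton}
Let $K$ be given by \eqref{eq:KB}, or by \eqref{eq:slabs} if $d=n$ and $d_y=1$. For every continuous $F:\X\to\R^{d_y}$ and every $\delta>0$, there is a flow map $\Phi$ with $\|\LL\Phi(\iota y)-F(y)\|\le\delta$ on $K$.
\end{lemma}

\begin{proof}
By the Weierstrass theorem we may assume that $F$ is a polynomial map.

\emph{Case (i): $K$ is given by \eqref{eq:slabs}.} Put $E(y)=(y_2+2Qy_1,y_3,\dots,y_n)$, and let $y,y'\in K$. If $y_1=y_1'$, then $\|E(y)-E(y')\|=\|y-y'\|$. Otherwise $|y_1-y_1'|\ge1/Q$, so $\|E(y)-E(y')\|\ge1\ge\|y-y'\|/\sqrt n$. Lemma~\ref{lem:ext} thus applies on $K$ to both
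\[
(y_1,\ y_2+2Qty_1,\ y_3,\dots,y_n)\qquad\text{and}\qquad\big((1-t)y_1+tF(y),\ E(y)\big),
\]
the first being an invertible linear shear for every $t$. The composite flow map has first coordinate $F$ on $K$.

\emph{Case (ii): $K$ is given by \eqref{eq:KB}.} Pad $F$ with zeros so that it takes values in $\R^d$. The matrix
\[
\bar F(y,y')=\int_0^1DF\big(y'+s(y-y')\big)\,\dd s
\]
is polynomial in $(y,y')$ and satisfies $F(y)-F(y')=\bar F(y,y')(y-y')$. Let $\Sigma$ be the closure of
\[
S=\Big\{\Big(y,y',\frac{y-y'}{\|y-y'\|}\Big):y,y'\in K,\ y\ne y'\Big\}.
\]
Since $\dim K\le k+e$, the compact semialgebraic set $\Sigma$ has dimension at most $2k+2e\le d-1$.

If $e=0$, put $\Sigma_0=\Sigma$. If $e=1$, let $\Sigma_0$ be the part of $\Sigma$ where $y_n=y_n'=0$. In this case the last coordinate is unconstrained in $K$, so $\Sigma$ is also the closure of $S^+=S\cap\{y_n>0,\ y_n'>0\}$. Hence $\Sigma_0\subset\overline{S^+}\setminus S^+$ has dimension at most $2k+1$. In both cases, $\dim\Sigma_0\le d-2$.

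We claim that there are arbitrarily small $d\times n$ matrices $A$ such that
\begin{align}
(\bar F(y,y')+A)u&\ne0&&\text{for }(y,y',u)\in\Sigma,\label{eq:a}\\
\big((1-t)\iota+t(\bar F(y,y')+A)\big)u&\ne0&&\text{for }(t,y,y',u)\in[0,1]\times\Sigma_0.\label{eq:b}
\end{align}
Condition \eqref{eq:b} is automatic at $t=0$. For every other value of the parameters, the matrices violating \eqref{eq:a} or \eqref{eq:b} form an affine subspace of codimension $d$, because $u\ne0$. Both parameter sets have dimension at most $d-1$. So the violating matrices form a semialgebraic set of dimension less than $nd$, and the claim follows. Replacing $F(y)$ by $F(y)+Ay$, we may assume that both conditions hold with $A=0$.

By compactness, \eqref{eq:a} gives $\|F(y)-F(y')\|\ge c\|y-y'\|$ on $K$, for some $c>0$. If $e=0$, then \eqref{eq:b} gives a bound of the same kind for $(1-t)\iota+tF$, uniformly in $t$. Lemma~\ref{lem:ext} then finishes the proof.

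If $e=1$, then \eqref{eq:b} and compactness give $\rho\in(0,1]$ such that this uniform bound holds on $K\cap\{y_n\le\rho\}$. Let $T_s$ multiply the last coordinate by $s$, so that $T_sK\subset K$ for $0<s\le1$. Lemma~\ref{lem:ext} applies on $K$ to each of
\[
\iota\circ T_{1-t(1-\rho)},\qquad\big((1-t)\iota+tF\big)\circ T_\rho,\qquad F\circ T_{\rho+t(1-\rho)}.
\]
These three homotopies lead from $\iota$ to $F$, and we compose their flow maps.
\end{proof}

\begin{lemma}[Bounded overlap]\label{lem:overlap}
Let $M\ge1$ and $\delta>0$, and let $F_1,\dots,F_C:\X\to\R^{d_y}$ be continuous. There are sets $Z_1,\dots,Z_M\subset\X$ and flow maps $\Phi_{c,j}$ such that each point lies in at most $\bar\nu$ of the sets, and
\[
\|\LL\Phi_{c,j}(\iota x)-F_c(x)\|\le\delta\qquad\text{for all $c$, $j$ and $x\in\X\setminus Z_j$.}
\]
\end{lemma}

\begin{proof}
Choose $Q$ so that every $F_c$ changes by at most $\delta/3$ when each coordinate changes by at most $1/Q$. Take $K$, $Z_j$ and $S_j$ from Section~\ref{sec:stairs}, where the overlap bound was proved. Lemma~\ref{lem:skeleton} gives flow maps $\Phi_c$ with $\|\LL\Phi_c(\iota y)-F_c(y)\|\le\delta/3$ on $K$.

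For $\tau\in(0,1)$, consider $H_t(x)=\iota\big(x+t(1-\tau)(S_j(x)-x)\big)$. It acts on each coordinate by an increasing function of slope at least $\tau$. Lemma~\ref{lem:ext} gives a flow map $\Psi_j$ with $\|\Psi_j(\iota x)-\iota S_j(x)\|\le\tau\sqrt n$ on $\X$. Choose $\tau$ with $\operatorname{Lip}(\Phi_c)\tau\sqrt n\le\delta/3$ for all $c$, and set $\Phi_{c,j}=\Phi_c\circ\Psi_j$. For $x\notin Z_j$ we have $S_j(x)\in K$, and the three errors add up to at most $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We may assume $\varepsilon<1$.

\textbf{Step 1: partitioning the noise.} Let $\xi=(\eta,\zeta)$ be a standard Gaussian vector in $\R^m\times\R$. Choose $M\ge N^2/\varepsilon$, and divide $\R$ into $M$ intervals of equal Gaussian mass. Inside their interiors choose compact intervals $J_1,\dots,J_M$ of total mass at least $1-\varepsilon/(4N)$.

Since $\tilde f$ is uniformly continuous on compact sets, there are disjoint closed boxes $Y_1,\dots,Y_C\subset\R^m$ of total Gaussian mass at least $1-\varepsilon/(4N)$, and points $\eta_c\in Y_c$, such that
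\[
\|\tilde f(\eta,x)-\tilde f(\eta_c,x)\|\le\varepsilon/3\qquad\text{on }Y_c\times\X.
\]
The disjoint compact cells $Y_c\times J_j$ have a union $\Xi$ of mass at least $1-\varepsilon/(2N)$. Apply Lemma~\ref{lem:overlap} with $F_c=\tilde f(\eta_c,\cdot)$ and $\delta=\varepsilon/3$. Let $V_{c,j}$ be a field generating $\Phi_{c,j}$.

\textbf{Step 2: one network for all cells.} Let $\Lambda$ be a common Lipschitz constant of these finitely many fields. Choose $R$ so that all their trajectories from $\iota(\X)$ stay in the ball of radius $R-1$. Define $V(t,h,\xi)=V_{c,j}(t,h)$ for $\xi\in Y_c\times J_j$. This function is continuous on the compact set $[0,1]\times\{\|h\|\le R\}\times\Xi$. On that set, approximate it to within $e^{-\Lambda}\varepsilon/3$ by a network
\[
\tilde V(t,h,\xi)=A_2\,\varrho\big(A_1(t,h)+A_0\xi+b\big),
\]
where $\varrho$ is the prescribed activation.

Fix $\xi\in Y_c\times J_j$, and start the fields $\tilde V(\cdot,\cdot,\xi)$ and $V_{c,j}$ at $\iota x$. By Gr\"onwall's inequality, the two trajectories differ by at most $\varepsilon/3<1$ until the first of them leaves the ball of radius $R$. It therefore never leaves that ball. Writing $\tilde\Phi_\xi$ for the flow map of $\tilde V(\cdot,\cdot,\xi)$, we obtain
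\begin{equation}\label{eq:good}
\|\LL\tilde\Phi_\xi(\iota x)-\tilde f(\eta,x)\|\le\varepsilon\qquad\text{for }\xi\in Y_c\times J_j,\ x\in\X\setminus Z_j.
\end{equation}
As a function of $(t,h)$, the field $\tilde V$ is a one-hidden-layer network $\mathsf N(t,h;\gamma)$. Its parameter vector $\gamma=\gamma^*(\xi)=(A_2,\,A_1,\,A_0\xi+b)$ is affine in $\xi$.

\textbf{Step 3: the weight process.} Let $w=(v,\gamma)$ with $v\in\R^{m+1}$. Take $w_0=0$, $a=\iota$ and $(t_1,t_2)=(0,1/3)$. We specify \eqref{eq:model} on three regions.
\begin{itemize}
\item On $[0,1/3)$, set $f_h=0$, $f_q=-w$ and $g_p=\operatorname{diag}(\sigma I_{m+1},0)$. Then $v$ is an Ornstein--Uhlenbeck process and $\gamma$ stays at zero. With $\sigma^2=2/(1-e^{-2/3})$, the vector $\xi:=v_{1/3}$ is standard Gaussian.
\item On $[1/3,2/3)$, set $f_h=0$, $g_p=0$ and $f_q=(0,3\gamma^*(v))$. Then $\gamma_{2/3}=\gamma^*(\xi)$.
\item On $[2/3,1]$, set $f_q=0$, $g_p=0$ and $f_h(t,h;w)=3\,\mathsf N(3t-2,h;\gamma)$.
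\end{itemize}
This model is admissible because $\varrho$ is Lipschitz. Its samples are $\hat y_\omega=\LL\circ\tilde\Phi_{\xi(\omega)}\circ\iota$.

\textbf{Step 4: counting.} All $N$ draws of $\xi$ lie in $\Xi$ with probability at least $1-\varepsilon/2$. Two of the draws of $\zeta$ fall in the same one of the $M$ intervals with probability at most $N^2/(2M)\le\varepsilon/2$. So, with probability at least $1-\varepsilon$, the draws lie in cells with distinct indices $j_1,\dots,j_N$. By \eqref{eq:good}, sample $i$ can then fail only on $Z_{j_i}$. Each input lies in at most $\bar\nu$ of these sets.
\end{proof}

\subsection{Proof of Theorem \ref{thm:exact}}\label{app:exact}

The upper bounds are Theorem~\ref{thm:upper}, and the lower bound $2$ for $d_x=d_y=d_h\ge2$ is Theorem~\ref{thm:lower}. The remaining lower bounds adapt known arguments for one network \citep{dupont,cai,kim}. We include them for completeness.

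\emph{Case (i): $d_x<d_h=d_y\le2d_x$.} Take disjoint tubes of ranks $d_x$ and $d_h-d_x$, and a continuous target $z$ as in Lemma~\ref{lem:cross}. The whole cube spans both tubes. So every continuous injective map is at uniform distance at least $1/2$ from $z$, and the same holds for every element of $\E(d_x,d_h)$. Hence $\nu\ge1$.

\emph{Case (ii): $d_y\le d_h=d_x$.} Take a target whose first coordinate is radial on a ball, as in Lemma~\ref{lem:radial}. A sample padded with zeros belongs to $\E(d_x,d_x)$. By that lemma and passage to uniform limits, its first coordinate has error at least $1/2$ somewhere. Hence $\nu\ge1$.

\emph{Case (iii): $d_h<\max(d_x,d_y,2)$.} Let $x_0$ be the centre of the cube, let $z(x)=2\|x-x_0\|e_1$, and let $\varepsilon<1/2$.

If $d_h<d_x$, the linear part of $a$ annihilates a unit vector $u$. Every sample takes the same value at $x_0$ and at $x_0+u/2$, so it misses $z$ at one of them. Thus $D_{N,\varepsilon}\ge N/2$.

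If $d_h=d_x=1$, the first coordinate of every sample is monotone. The sample then misses $z$ at one of the points $0,1/2,1$, so $D_{N,\varepsilon}\ge N/3$.

Otherwise $d_h<d_y$, and all samples take values in one affine hyperplane. Use instead a continuous target whose image contains all the points $\pm e_i$. One of these points is at distance at least $d_y^{-1/2}$ from the hyperplane. So $D_{N,\varepsilon}=N$ for $\varepsilon<d_y^{-1/2}$.

In all three situations the defect is infinite. \qed

\end{document}
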